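\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Diss}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Newton Matching in High Dimension:\\ Doubly Logarithmic Stage Complexity from Finitely Many Rewards}
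\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching methods train a diffusion or flow model by regression on its own samples and their rewards. When the reward is a sum of $d$ local contributions, the target typically lies at Kullback--Leibler (KL) distance of order $d$ from the initial model, and importance weights degenerate. Newton Matching was proposed as a way to avoid such weights. Its guarantees, however, concern an ideal iteration with infinitely many samples, and beyond Gaussians they leave the dependence on dimension open.

In this paper, we prove a finite-sample guarantee in this regime. The target is a Gibbs measure of $d$ continuous compact spins on a graph of growth dimension $D$, and its temperature path satisfies strong spatial mixing uniformly in external fields. The learner sees one scalar reward per sample. With finite receptive fields, Newton Matching attains KL error $\delta^2d$, in both directions, after $O(\log\log(1/\delta))$ stages. Each stage uses $\exp(O(\log^{D+1}(1/\delta)))\,d\log d$ samples, and the dependence on $d$ is optimal up to the logarithm. For translation-invariant models, the total number of reward evaluations does not depend on $d$.

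In particular, $O(\log\log d)$ stages give bounded total KL error. For the same task, the unregularized update underlying DiffusionNFT and Explicit Tilt Matching needs $\Omega(\sqrt d)$ stages even with infinitely many samples, and reweighting batches of size $n$ needs $\Omega(\sqrt{d/\log n})$ stages. The main step of the proof shows that centered log-weights, used as signed weights, recover local marginals of the target to second order even when model and target are almost mutually singular.
\end{abstract}

\section{Introduction}

Fine-tuning a generative model and learning a sampler from an energy both ask for a model of $\pi\propto\mu e^{r}$, given evaluations of the reward $r$ and no samples from $\pi$. In lattice field theory, in molecular systems, and for spatially local criteria on images, $r$ is \emph{extensive}: it adds up contributions from $d$ sites. Then $\KL{\mu}{\pi}$ is typically of order $d$, and importance sampling needs exponentially many samples \cite{chatterjee}. Tempering repairs the weights at the price of a number of intermediate models that grows polynomially in $d$ \cite{beskos}. How training cost scales with volume has therefore been a central concern for flow-based samplers \cite{luscher,deldebbio,abbott}. Recent experiments support local architectures \cite{kanwar} and training without target samples \cite{grinwald}.

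Li, Wang, Giaretta and Azizan \cite{nm} introduced \emph{Newton Matching}, in which each regression target is linear in the residual $\log(\pi/\rho)$ of the current density $\rho$. They proved descent at every stage, global convergence under conditions on the iterates, and local quadratic convergence under an abstract smoothness assumption. They also identified DiffusionNFT \cite{nft} and Explicit Tilt Matching \cite{tilt} as the variant that uses $r$ in place of the residual. All of these results assume exact population regression. The size of the region of quadratic convergence is explicit only for isotropic Gaussians, where its KL radius is proportional to $d$ \cite[Appendix C]{nm}. This example suggests the question that we study: \emph{can a few regressions on finitely many samples move a model across an extensive distance, and is the Newton step essential for doing so?}

Earlier uses of locality address different problems. Localized diffusion models have dimension-independent error bounds when trained on target samples \cite{gottwald}, and their empirical minimizers are the local score machines of \cite{kamb}. The link between local denoisers and decay of correlations is studied in \cite{hu,xi}. Local particle filters \cite{rebeschini} control importance weights by giving each block its own factor of the likelihood. Our learner has no target samples and is not given the local terms of the reward. It observes only their sum.

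We answer the question for Gibbs measures with spatial mixing. To our knowledge, this is the first finite-sample guarantee for a matching method with extensive rewards in which the number of stages at fixed per-site accuracy is independent of dimension. The contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{Doubly logarithmic stage complexity.}
Newton Matching with finite receptive fields and finite batches reaches KL error $\delta^2d$ in $C+5\log\log(1/\delta)$ stages (Theorem~\ref{thm:main}). The result starts from the base model, does not require a small reward, and assumes nothing about the iterates or their regression errors.

\item \textbf{Nearly optimal dependence of the sample size on dimension.}
For fixed $\delta$, the method uses $O(d\log d)$ reward evaluations, while every algorithm needs $\Omega(d)$ (Proposition~\ref{prop:queries}). Under translation invariance, it uses $O(1)$ evaluations.

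\item \textbf{Second-order accuracy of signed weights.}
Let $h=\log(\pi/\rho)$ have size $\eps$ per site. The signed density $(1+h-\E_\rho h)\rho$ has the local marginals of $\pi$ up to relative error nearly $\eps^2$, for every $d$ (Proposition~\ref{prop:newton}). The first-order term is classical linear response. The dimension-free remainder is what preserves superlinear convergence.

\item \textbf{Separations between matching methods.}
Damping the step, removing the density-ratio correction, and using nonnegative weights each increase the order of the stage complexity (Table~\ref{tab:summary}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Update & Batch size & Number of stages & Result\\
\hline
Local Newton Matching & finite & $O(\log\log(1/\delta))$ & Theorem~\ref{thm:main}\\
\hline
Full Newton steps & infinite & $\Omega(\log\log(1/\delta))$ & Theorem~\ref{thm:lower}\\
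Newton steps with fixed damping & infinite & $\Omega(\log(1/\delta))$ & Theorem~\ref{thm:lower}\\
Unregularized steps & infinite & $\Omega(1/\delta)$ & Theorem~\ref{thm:lower}\\
Reweighting & $n$ & $\Omega(\sqrt{d/\log n})$ & Proposition~\ref{prop:reweight}\\
\hline
\end{tabular}
\caption{Stages needed for KL error $\delta^2d$. Bounded total error corresponds to $\delta\asymp d^{-1/2}$.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

\subsection{Diffusion and Flow on Spin Spaces}

Let $\G$ be a nontrivial compact connected Lie group with a bi-invariant metric. The circle is the basic example, and $\mathrm{SU}(3)$ is the one used in lattice gauge theory. Let $\Lambda$ be a graph with $d$ sites whose balls satisfy $|B(a,m)|\le Mm^D$ for $m\ge1$. Throughout, $c,C>0$ depend only on $\G$, $D$ and $M$, and may change from line to line.

Densities on $\G^\Lambda$ are taken relative to Haar probability measure, and $\nu_B$ is the marginal of $\nu$ on $B\subset\Lambda$. An index $i$ specifies a site and an element of an orthonormal left-invariant frame of $\G$, with derivative $\partial_i$. In expressions such as $i\in B$ or $B(i,m)$, the index stands for its site. We write $\partial^\alpha$ for a product of $|\alpha|$ derivatives, $\|f\|_{C^k}=\max_{|\alpha|\le k}\|\partial^\alpha f\|_\infty$, and $\Div v=\sum_i\partial_iv_i$.

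As in Riemannian score-based models \cite{debortoli}, noise is added by $P_t=e^{t\Delta}$, where $\Delta=\sum_i\partial_i^2$ and $t=0$ is the clean end. On the circle, this adds Gaussian noise of variance $2t$. The operator $P_t$ commutes with each $\partial_i$ and with marginalization. Its kernel on $\G^B$ is $k^B_t(x,y)=\prod_{a\in B}k_t(x_a,y_a)$. We use three standard facts about the single-site kernel:
\begin{align}
&\int|\partial_y^\alpha k_t(x,y)|\,\dd x\le C\min(1,t)^{-|\alpha|/2} &&(|\alpha|\le4),\label{eq:H1}\\
&|\nabla_y k_t(x,y)|\le Ce^{-ct}k_t(x,y) &&(t\ge1),\label{eq:H2}\\
&k_t(x,y)=\sum_jc_jf_j(x)f_j(y),\quad \|f_j\|_{C^1}\le1,\quad \sum_j|c_j|\le Ct^{-C} &&(t\le1).\label{eq:H3}
\end{align}
For the first, see \cite{varopoulos}. The other two follow from the eigenfunction expansion, Sobolev embedding and Weyl's law.

Let $v$ be a time-dependent field with $\int_0^\infty\max_i\|v_{t,i}\|_{C^1}\dd t<\infty$. Let $Y_t(x)$ solve $\dot Y_t=-v_t(Y_t)$ with $Y_0=x$. The sampler of $v$ applies $Y_\infty^{-1}$ to a Haar sample. Its density $\T(v)$ is given by
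\begin{equation}\label{eq:likelihood}
\log\T(v)(x)=-\int_0^\infty\Div v_t(Y_t(x))\,\dd t.
\end{equation}
The \emph{canonical score} of a positive Lipschitz density $\nu$ is $u^\nu_t=\nabla\log P_t\nu$. The heat equation gives $\frac{\dd}{\dd t}\log P_t\nu(Y_t)=\bigl(\Div u_t^\nu+|u_t^\nu|^2-u_t^\nu\cdot v_t\bigr)(Y_t)$. Integrating and using \eqref{eq:likelihood}, we obtain
\begin{equation}\label{eq:residual}
\log\frac{\nu}{\T(v)}=\int_0^\infty\bigl(\Div e_t+u^\nu_t\cdot e_t\bigr)\circ Y_t\,\dd t,\qquad e=v-u^\nu.
\end{equation}
In particular, $\T(u^\nu)=\nu$.

\subsection{Per-Site Norms}

For an array of functions $T=(T_{i_1\dots i_k})$ with $k\ge1$, define
\[
\tn{T}=\max_{1\le p\le k}\ \max_{i_p}\sum_{\text{all other indices}}\|T_{i_1\dots i_k}\|_\infty.
\]
For a vector this is the largest entry, and for a matrix it is the largest row or column sum. Three properties follow directly from the definition, provided that at least one free index remains. Contracting $T$ and $T'$ over one shared index gives an array of norm at most $\tn T\,\tn{T'}$. Taking a trace does not increase the norm. Neither does composing the entries with a map.

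For a function $h$ and a field $w$, set
\[
\|h\|_*=\tn{\nabla h}+\tn{\nabla^2h},\qquad N(w)=\sum_{k=0}^3\tn{\nabla^kw}.
\]
A function with $\|h\|_*=\eps$ may oscillate by order $\eps d$. If each $w_i$ depends only on the spins in $B(i,m)$, with $m\ge2$, then counting nonzero entries gives
\begin{equation}\label{eq:count}
N(w)\le m^C\max_i\|w_i\|_{C^3}.
\end{equation}

\section{Problem Formulation}

\subsection{Extensive Rewards}

We absorb the inverse temperature into $r$ and write $\pi_s\propto\mu e^{sr}$ for $s\in[0,1]$. The target is $\pi_1$. The learner can sample from $\mu$ and can evaluate $r$ and $\log\mu$, the latter up to a constant. Sampling from an energy is the case $\mu=1$.

\begin{assumption}[Local interactions]\label{ass:local}
Up to additive constants, each of $\log\mu$ and $r$ is a sum of terms indexed by $a\in\Lambda$. The term at $a$ depends only on the spins in $B(a,1)$ and has $C^6$ norm at most $M$.
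\end{assumption}

Any fixed interaction range can be accommodated by adding edges. For a product probability measure $\lambda=\bigotimes_b\lambda_b$, let $\pi_s^\lambda(\dd x)\propto\pi_s(x)\lambda(\dd x)$. The factors act as external fields, and Dirac factors pin spins.

\begin{assumption}[Strong spatial mixing, uniformly in external fields]\label{ass:mixing}
For all $s$, $a$ and $m\ge0$, if $\lambda_b=\lambda'_b$ for every $b\in B(a,m)$, then the laws of $x_a$ under $\pi_s^\lambda$ and $\pi_s^{\lambda'}$ are within $Me^{-m/M}$ in total variation.
\end{assumption}

This is the usual strong mixing condition \cite{martinelli}, required under all external fields as is common for localization schemes \cite{cheneldan}. Appendix~\ref{app:mixing} recalls why it holds in two standard situations. The first is Dobrushin's regime, which includes the XY model on $\mathbb Z^D$ with $2D\tanh\beta<1$ and lattice gauge theories at strong coupling. The second consists of all chains and strips, at every temperature.

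We call the problem \emph{homogeneous} if $\mu$ and $r$ are invariant under a given group of graph automorphisms whose orbits all have at least $d/M$ sites. Translation-invariant models with periodic boundary conditions are homogeneous.

\subsection{Local Newton Matching}

In score coordinates \cite[Appendix H.1]{nm}, the population update with observable $f$ is
\begin{equation}\label{eq:population}
\rho\ \longmapsto\ \T\bigl(u^\rho+\nabla V^\rho[f]\bigr),\qquad V_t^\rho[f]=\frac{P_t(\rho f)}{P_t\rho}.
\end{equation}
Newton Matching takes $f=\eta\log(\pi_s/\rho)$, with $\eta=1$ for a full step. The unregularized update takes $f=\eta r$.

For the finite-sample version, draw $X^1,\dots,X^n$ independently from $\rho$. Use \eqref{eq:likelihood} to compute
\[
H^\ell=s\,r(X^\ell)+\log\mu(X^\ell)-\log\rho(X^\ell),
\]
and let $\bar H$ be their mean. Fix $t>0$, an index $i$ and the patch $B=B(i,m)$. Let $\ell$ be uniform, let $Z\sim k^B_t(X^\ell_B,\cdot)$, and let $\zeta=\partial_i\log k_t^B(X_B^\ell,\cdot)(Z)$ be the conditional score. We minimize the canonicalization loss and the covariance-form loss of \cite[Section 8]{nm} over all functions on the patch:
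\[
\hat u_{t,i}=\operatorname*{arg\,min}_w\E\bigl(w(Z)-\zeta\bigr)^2,\qquad
\hat v_{t,i}=\operatorname*{arg\,min}_w\E\bigl(w(Z)-\zeta-(H^\ell-\bar H)(\zeta-\hat u_{t,i}(Z))\bigr)^2.
\]
Both minimizers are conditional expectations given $Z$. Hence $\hat u_{t,i}=\partial_i\log\hat p_t$ and
\begin{equation}\label{eq:estimator}
\hat v_{t,i}=\partial_i\Bigl(\log\hat p_t+\frac{\hat g_t}{\hat p_t}\Bigr),\qquad
\hat p_t=\frac1n\sum_\ell k_t^B(X_B^\ell,\cdot),\qquad
\hat g_t=\frac1n\sum_\ell(H^\ell-\bar H)k_t^B(X_B^\ell,\cdot).
\end{equation}
In the homogeneous case, we first replace the batch by all its images under the symmetry group, with the same values $H^\ell$. This is weight sharing, and it costs no reward evaluations.

Algorithm~\ref{alg:main} combines this estimator with continuation in temperature \cite[Section 7.2]{nm}. Its constants $A$, $\bar\eps$ and $K_0$ depend only on $\G,D,M$ and are chosen in Section~\ref{sec:convergence}.

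\begin{algorithm}[ht]
\caption{Local Newton Matching.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\delta$, batch size $n$, and initial density $\rho_0=\mu$.
\FOR{$k=1,2,\dots$}
\STATE Set $s_k=\min(k/K_0,1)$ and $\eps_k=\bar\eps^{\,(5/4)^{\max(k-K_0,0)}}$.
\STATE Set the radius $m=\lceil A\log(1/\eps_k)\rceil$ and the smallest noise level $t_*=\eps_k^{2/3}$.
\STATE Draw $n$ samples from $\rho_{k-1}$ and form $\hat v$ by \eqref{eq:estimator} with $s=s_k$.
\STATE Set $v_t=\hat v_{\max(t,t_*)}$ for $t\le m$ and $v_t=0$ for $t>m$. Set $\rho_k=\T(v)$.
\STATE If $k\ge K_0$ and $\eps_k\le\delta$, return $\rho_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:local} and~\ref{ass:mixing} hold. Let $\delta,\gamma\in(0,1/3]$ and
\[
n\ge\exp\bigl(C\log^{D+1}(1/\delta)\bigr)\cdot
\begin{cases}
d\log(d/\gamma)&\text{in general},\\
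\log(1/\gamma)&\text{in the homogeneous case}.
\end{cases}
\]
Algorithm~\ref{alg:main} stops after $K\le C+5\log\log(1/\delta)$ stages. With probability at least $1-\gamma$,
\[
\KL{\rho_K}{\pi_1}\le\delta^2d,\qquad \KL{\pi_1}{\rho_K}\le\delta^2d,\qquad \Bigl\|\log\frac{\rho_K}{\pi_1}\Bigr\|_\infty\le\delta d.
\]
\end{theorem}

Taking $\delta$ of order $1/d$ makes the output density pointwise within a constant factor of the target, still in $O(\log\log d)$ stages. The proof occupies Sections~\ref{sec:locality}--\ref{sec:convergence}. There, $\pi$ denotes an arbitrary $\pi_s$, and $W=\log\pi$.

\section{Locality of Scores and Flows}\label{sec:locality}

This section supplies two estimates that are uniform in $d$. Section~\ref{sec:score} approximates the target score by scores of patch marginals. Section~\ref{sec:flow} converts an error in the field into a per-site error in the generated density.

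\subsection{The Target Score}\label{sec:score}

By Assumption~\ref{ass:local}, $\partial_iW$ depends only on $B(i,2)$, and $|\partial^\alpha\pi|\le C\pi$ for $|\alpha|\le6$. The latter bound survives marginalization and noising:
\begin{equation}\label{eq:relative}
|\partial^\alpha P_t\pi_B|\le C\,P_t\pi_B\qquad(|\alpha|\le6,\ t\ge0,\ B\subset\Lambda).
\end{equation}
Thus changing one spin changes $P_t\pi_B$ by at most a constant factor, and $P_t\pi_B\ge e^{-C|B|}$.

\begin{lemma}\label{lem:mixing}
Let $B\subset\Lambda$, and let $B'$ contain all sites within distance $l$ of $B$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda$ and $\lambda'$ agree on $B'$, then the $B$-marginals of $\pi^\lambda$ and $\pi^{\lambda'}$ are within $C|B|e^{-cl}$ in total variation.
\item For every configuration $\xi$ outside $B'$, we have $\bigl|\log\bigl(\pi_B(x_B\mid\xi)/\pi_B(x_B)\bigr)\bigr|\le C|B|e^{-cl}$.
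\end{enumerate}
\end{lemma}

\begin{proof}
For (i), couple the spins of $B$ one at a time. Conditioning on spins that already agree replaces the corresponding factors of $\lambda$ and $\lambda'$ by identical Dirac masses. By Assumption~\ref{ass:mixing}, each step fails with probability at most $Me^{-l/M}$.

For (ii), factor both densities by the chain rule. The factor at a site $b$ is an average of the full conditional density of that site, evaluated at the prescribed value. This conditional density lies in $[c,C]$ and depends only on $B(b,2)$. The two averaging measures have the form $\pi^\lambda$ and $\pi^{\lambda'}$, with $\lambda$ and $\lambda'$ agreeing on $B'$. By (i), the logarithms of the two factors differ by at most $Ce^{-cl}$.
\end{proof}

Write $u=u^\pi$, and define the patch score $u^{(m)}_{t,i}=\partial_i\log P_t\pi_{B(i,m)}$.

\begin{lemma}\label{lem:score}
For $m\ge2$ and $t,t'\ge0$,
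\[
N(u_t)\le Ce^{-ct},\qquad N(u_t-u_t^{(m)})\le Ce^{-c(m+t)},\qquad N(u^{(m)}_t-u^{(m)}_{t'})\le m^C|t-t'|.
\]
\end{lemma}

\begin{proof}
Since $\partial_i$ commutes with $P_t$, we have $u^{(m)}_{t,i}(y)=\E_{\pi^\lambda}[\partial_iW]$. Here $\lambda_b=k_t(\cdot,y_b)$ for $b\in B(i,m)$, and the other factors are Haar. Put $w=u_t^{(m+1)}-u_t^{(m)}$. Lemma~\ref{lem:mixing}(i), applied to $B(i,2)$, gives $\|w_i\|_\infty\le Ce^{-cm}$. Equation~\eqref{eq:H2} gives $\|w_i\|_\infty\le Ce^{-ct}$ for $t\ge1$. Together these yield $\|w_i\|_\infty\le Ce^{-c(m+t)}$.

By \eqref{eq:relative}, $\|w_i\|_{C^4}\le C$. Landau's inequality $\|\partial_jf\|_\infty^2\le2\|f\|_\infty\|\partial_j^2f\|_\infty$ holds along the one-parameter subgroup generated by $\partial_j$. Applying it three times gives $\|w_i\|_{C^3}\le Ce^{-c(m+t)}$ with a smaller $c$. Now apply \eqref{eq:count} and sum over all radii from $m$ on. Since $u^{(m)}=u$ for large $m$, this proves the second bound. The same interpolation gives $N(u^{(2)}_t)\le Ce^{-ct}$, and the first bound follows.

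Finally, $\partial_t\log P_t\pi_B=\Delta P_t\pi_B/P_t\pi_B$ has $C^4$ norm at most $C|B|$ by \eqref{eq:relative}. With \eqref{eq:count}, this proves the third bound.
\end{proof}

\subsection{The Generated Density}\label{sec:flow}

Let $L=1+\sup_s\int_0^\infty N(u_t^{\pi_s})\,\dd t$, so that $L\le C$. We call $\rho$ \emph{admissible} if $\rho=\T(v)$ for a field with $\int_0^\infty N(v_t)\,\dd t\le L$. Every $\pi_s$ is admissible.

\begin{lemma}\label{lem:flow}
Let $\rho=\T(v)$ with $\int_0^\infty N(v_t)\,\dd t\le L$. For all $C^1$ functions $F$ and $G$,
\begin{align}
\|\log(\pi/\rho)\|_*&\le C\int_0^\infty N(v_t-u_t)\,\dd t,\label{eq:stability}\\
|\Cov_\rho(F,G)|&\le C\max_i\|\partial_iF\|_\infty\sum_j\|\partial_jG\|_\infty,\label{eq:covariance}\\
\log\E_\rho e^{F-\E_\rho F}&\le C\sum_i\|\partial_iF\|_\infty^2.\label{eq:concentration}
\end{align}
\end{lemma}

\begin{proof}
Define the Jacobian $J_t$ by $\partial_j(F\circ Y_t)=\sum_iJ_{ij}\,(\partial_iF)\circ Y_t$. Differentiation in time gives
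\[
\dot J=-(\Xi\circ Y)J,\qquad J_0=I,\qquad \Xi_{ki}=\partial_iv_k+\sum_l\chi_{il}^kv_l,
\]
where $[\partial_i,\partial_l]=\sum_k\chi_{il}^k\partial_k$. These structure constants vanish unless their three indices share a site. Hence $\tn\Xi+\tn{\nabla\Xi}\le CN(v_t)$, and Gr\"onwall's inequality gives $\tn{J_t}\le C$. Differentiating once more,
\[
\frac{\dd}{\dd t}\partial_lJ_{kj}=-\sum_{i,p}\bigl((\partial_p\Xi_{ki})\circ Y\bigr)J_{pl}J_{ij}-\sum_i(\Xi_{ki}\circ Y)\,\partial_lJ_{ij}.
\]
The right side has norm at most $CN(v_t)(1+\tn{\nabla J_t})$, so $\tn{\nabla J_t}\le C$. The chain rule now gives $\|F\circ Y_t\|_*\le C\|F\|_*$. The trace and contraction properties, together with $N(u_t)\le C$, give $\|\Div e_t+u_t\cdot e_t\|_*\le CN(e_t)$. Thus \eqref{eq:residual} implies \eqref{eq:stability}.

The map $\Phi=Y_\infty^{-1}$ is the flow of the time-reversed field, so its Jacobian also has norm at most $C$. The matrix of sup norms of its entries is therefore bounded on $\ell^1$ and $\ell^\infty$, and hence on $\ell^2$. Let $\osc_a$ denote the maximal change of a function when only spin $a$ varies. It follows that
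\[
\bigl\|(\osc_a(F\circ\Phi))_a\bigr\|_{\ell^p}\le C\bigl\|(\|\partial_iF\|_\infty)_i\bigr\|_{\ell^p},\qquad p=1,2,\infty.
\]
Reveal the independent Haar spins one at a time. The martingale difference of $F\circ\Phi$ at site $a$ is bounded by $\osc_a(F\circ\Phi)$. Orthogonality of martingale differences gives \eqref{eq:covariance}, and Hoeffding's lemma gives \eqref{eq:concentration}.
\end{proof}

\section{Second-Order Accuracy of Signed Weights}\label{sec:newton}

Let $h=\log(\pi/\rho)$. The population counterpart of $\hat p_t+\hat g_t$ in \eqref{eq:estimator} is $P_t\tilde\rho_B$, where
\[
\tilde\rho=(1+h-\E_\rho h)\rho.
\]
When $\|h\|_*=\eps$, the weight $1+h-\E_\rho h$ can fluctuate by order $\eps\sqrt d$, so it need not approximate $e^h$. The following proposition shows that the two weights nevertheless produce almost the same patch marginals.

\begin{proposition}\label{prop:newton}
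Let $\rho$ be admissible and $\|h\|_*\le\eps$. Let $B=B(a,m)$ and $B'=B(a,2m)$, where $m\ge2$ and $\eps|B'|\le1$. Then
\[
\Bigl\|\frac{\rho_B}{\pi_B}-1\Bigr\|_\infty\le m^C(\eps+e^{-cm}),\qquad
\Bigl\|\frac{\tilde\rho_B}{\pi_B}-1\Bigr\|_\infty\le m^C(\eps^2+e^{-cm}).
\]
\end{proposition}

\begin{proof}
Fix a smooth $F\ge0$ on $\G^B$ with $\E_\pi F=1$. It suffices to prove the two bounds for $|\int F\rho-1|$ and $|\int F\tilde\rho-1|$, uniformly in $F$. Let $\xi$ be the configuration outside $B'$, and let $\rho^\xi$ and $\pi^\xi$ be the conditional laws given $\xi$.

For the first step, we linearize inside $B'$. Put $h^\xi=h-\E_{\rho^\xi}h$. Given $\xi$, we have $|h^\xi|\le\omega:=C|B'|\eps\le C$, and $\E_{\rho^\xi}e^{h^\xi}=1+O(\omega^2)$. Since $\dd\rho^\xi/\dd\pi^\xi=e^{-h^\xi}\E_{\rho^\xi}e^{h^\xi}$, it follows that
\begin{equation}\label{eq:taylor}
\frac{\dd\rho^\xi}{\dd\pi^\xi}=1+O(\omega),\qquad (1+h^\xi)\frac{\dd\rho^\xi}{\dd\pi^\xi}=1+O(\omega^2).
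\end{equation}
Lemma~\ref{lem:mixing}(ii) gives $\E_{\pi^\xi}F=1+O(e^{-cm})$, after absorbing $|B|$ into the exponential. Because $F\ge0$, we obtain, uniformly in $\xi$,
\[
G(\xi):=\E_{\rho^\xi}F=1+O(\omega+e^{-cm}),\qquad \E_{\rho^\xi}[(1+h^\xi)F]=1+O(\omega^2+e^{-cm}).
\]
Averaging the first relation proves the first claim. By the law of total covariance, the second gives
\begin{equation}\label{eq:split}
\int F\tilde\rho=\E_\rho F+\Cov_\rho(h,F)=1+O(\omega^2+e^{-cm})+\Cov_\rho(h,G).
\end{equation}

For the second step, we bound the total influence of the exterior on $G$. For $j\notin B'$,
\[
\partial_jG=\Cov_{\rho^\xi}(F,\partial_jW)-\Cov_{\rho^\xi}(F,\partial_jh).
\]
Since $F\ge0$ and $G\le C$, the last covariance is at most $C$ times the oscillation of $\partial_jh$ over the spins in $B'$. It is therefore at most $C\sum_{i\in B'}\|\partial_i\partial_jh\|_\infty$ in absolute value. The sum of these bounds over all $j$ is at most $C|B'|\eps$.

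The first covariance vanishes unless $j\in B(a,2m+2)$. For such $j$, it differs from $\Cov_{\pi^\xi}(F,\partial_jW)$ by $O(\omega)$, by \eqref{eq:taylor}. The bounded function $\partial_jW$ depends only on spins outside $B(a,2m-2)$. Given those spins, the $\pi$-expectation of $F$ is $1+O(e^{-cm})$ by Lemma~\ref{lem:mixing}(ii). Hence $\Cov_{\pi^\xi}(F,\partial_jW)=O(e^{-cm})$. Altogether,
\[
\sum_j\|\partial_jG\|_\infty\le m^C(\eps+e^{-cm}).
\]
Inequality \eqref{eq:covariance} now gives $|\Cov_\rho(h,G)|\le m^C\eps(\eps+e^{-cm})$. Substituting this into \eqref{eq:split} proves the second claim.
\end{proof}

\section{Convergence Guarantees}\label{sec:convergence}

We now pass from population marginals to the algorithm. Section~\ref{sec:sampling} bounds the sampling error, Section~\ref{sec:stage} proves that one stage contracts superlinearly, and Section~\ref{sec:global} completes the proof of Theorem~\ref{thm:main}. Throughout, $m=\lceil A\log(1/\eps)\rceil\ge2$, $t_*=\eps^{2/3}$ and $t_1=t_*/2$.

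\subsection{Sampling Error}\label{sec:sampling}

\begin{lemma}\label{lem:sampling}
Let $\rho$ be admissible, $\|h\|_*\le\eps\le1/2$ and $\gamma'\le1/3$. If $n\ge\eps^{-Cm^D}d\log(d/\gamma')$, then with probability at least $1-\gamma'$, every patch $B=B(a,m)$ satisfies, pointwise,
\begin{equation}\label{eq:event}
|\hat p_{t_1}-P_{t_1}\rho_B|+|\hat g_{t_1}-P_{t_1}(\tilde\rho_B-\rho_B)|\le\eps^2P_{t_1}\pi_B.
\end{equation}
If the problem is homogeneous and $\rho$ is invariant, then $n\ge\eps^{-Cm^D}\log(1/\gamma')$ suffices.
\end{lemma}

\begin{proof}
Taking products in \eqref{eq:H3}, write $k^B_{t_1}(x,y)=\sum_jc_jf_j(x)f_j(y)$, with $\|f_j\|_{C^1}\le1$ and $\sum_j|c_j|\le\eps^{-Cm^D}$. The value $H^\ell$ equals $h(X^\ell)$ up to a common constant. The left side of \eqref{eq:event} is thus at most $\sum_j|c_j|\,\mathcal E(f_j)$, where
\[
\mathcal E(f)=|\hat\E f-\E_\rho f|+|\widehat{\Cov}(h,f)-\Cov_\rho(h,f)|
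\]
and hats denote averages over the batch. For the centered functions $h_0=h-\E_\rho h$ and $f_0=f-\E_\rho f$,
\[
\widehat{\Cov}(h,f)=\hat\E[h_0f_0]-\hat\E[h_0]\,\hat\E[f_0].
\]
By \eqref{eq:concentration}, $h_0$ has sub-Gaussian norm at most $C\sqrt d$. So does $h_0f_0$, because $|f_0|\le2$. Hoeffding's inequality \cite[Chapter 2]{vershynin} gives $\|\mathcal E(f)\|_{L^p}\le C\sqrt{pd/n}$ for $p\ge1$.

Use Minkowski's inequality and $P_{t_1}\pi_B\ge e^{-C|B|}$. The supremum of the left side of \eqref{eq:event} divided by $P_{t_1}\pi_B$ then has $L^p$ norm at most $\eps^{-Cm^D}\sqrt{pd/n}$. For $p=\log(d/\gamma')$ and the stated $n$, this is at most $\eps^2/e$. Markov's inequality and a union bound over sites finish the general case.

In the homogeneous case, augmenting the batch replaces $f$ by its group average $\bar f$. By invariance, this changes neither $\E_\rho f$ nor $\Cov_\rho(h,f)$. At most a fraction $M|B|/d$ of the group maps a given site into $B$, so $\|\partial_i\bar f\|_\infty\le M|B|/d$. By \eqref{eq:concentration}, $\bar f-\E_\rho f$ has sub-Gaussian norm at most $C|B|/\sqrt d$. Its product with $h_0$ has subexponential norm at most $C|B|$. Bernstein's inequality for the first term of the empirical covariance, and Cauchy--Schwarz for the second, give $\|\mathcal E(\bar f)\|_{L^p}\le C|B|\sqrt{p/n}$ for $n\ge p$. It suffices to check \eqref{eq:event} at one site of each orbit. There are at most $M$ orbits, so we conclude with $p=\log(M/\gamma')$.
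\end{proof}

\subsection{Superlinear Contraction of One Stage}\label{sec:stage}

Proposition~\ref{prop:newton} controls values, whereas Lemma~\ref{lem:flow} needs derivatives. The noise supplies them at a cost that grows as $t\to0$. Freezing the field below $t_*$ balances this cost against the quadratic gain, in the manner of Moser's smoothed Newton method \cite{moser}.

\begin{theorem}\label{thm:stage}
There are constants $A$ and $\bar\eps$ with the following property. Let $\rho$ be admissible, with $\|\log(\pi/\rho)\|_*\le\eps\le\bar\eps$, and suppose \eqref{eq:event} holds for all patches. Then the density $\rho^+$ produced by one stage of Algorithm~\ref{alg:main}, with target $\pi$ and parameter $\eps$, is admissible and satisfies
\[
\|\log(\pi/\rho^+)\|_*\le\eps^{5/4}.
\]
\end{theorem}

\begin{proof}
Choose $A$ so that $e^{-cm}\le\eps^2$ for the constants $c$ in Lemma~\ref{lem:score} and Proposition~\ref{prop:newton}. Every fixed power of $m$ grows more slowly than every positive power of $1/\eps$. We may therefore choose $\bar\eps$ so that $\eps|B'|\le1$ and all the smallness conditions below hold.

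Fix a patch $B$. For $t\ge t_1$, define $Q_t$ and $R_t$ by
\[
\hat p_t=(1+Q_t)P_t\pi_B,\qquad \hat p_t+\hat g_t=(1+R_t)P_t\pi_B.
\]
Proposition~\ref{prop:newton}, positivity of $P_{t_1}$ and \eqref{eq:event} give $\|Q_{t_1}\|_\infty\le m^C\eps$ and $\|R_{t_1}\|_\infty\le m^C\eps^2$.

Let $t\ge t_*$ and $|\alpha|\le4$, and suppose $|F|\le P_{t_1}\pi_B$. The operator $\partial^\alpha$ involves at most four sites. By \eqref{eq:relative}, changing those spins changes $P_{t_1}\pi_B$ by at most a constant factor. Apply \eqref{eq:H1} at those sites and positivity of the kernel at the others. Since $t-t_1\ge t/2$, this gives
\[
|\partial^\alpha P_{t-t_1}F|\le C\min(1,t)^{-|\alpha|/2}P_t\pi_B.
\]
Both $Q_tP_t\pi_B$ and $R_tP_t\pi_B$ solve the heat equation. The quotient rule and \eqref{eq:relative} therefore yield
\begin{equation}\label{eq:QR}
|\partial^\alpha Q_t|\le m^C\eps\min(1,t)^{-|\alpha|/2},\qquad |\partial^\alpha R_t|\le m^C\eps^2\min(1,t)^{-|\alpha|/2}.
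\end{equation}
In particular, $|Q_t|\le1/2$.

For $B=B(i,m)$, equation \eqref{eq:estimator} gives $\hat v_{t,i}-u^{(m)}_{t,i}=\partial_i\Psi_t$, where
\[
\Psi_t=\varphi(Q_t)+\frac{R_t}{1+Q_t},\qquad \varphi(z)=\log(1+z)-\frac z{1+z}.
\]
Since $\varphi(0)=\varphi'(0)=0$, the chain rule and \eqref{eq:QR} give $\|\Psi_t\|_{C^4}\le m^C\eps^2\min(1,t)^{-2}$. By \eqref{eq:count},
\[
N(\hat v_t-u_t^{(m)})\le m^C\eps^2\min(1,t)^{-2}\qquad(t\ge t_*).
\]
For $t<t_*$, the last bound of Lemma~\ref{lem:score} gives $N(\hat v_{t_*}-u_t^{(m)})\le m^C(\eps^2t_*^{-2}+t_*)$. The first two bounds of that lemma control the interval $t>m$ and the difference $u-u^{(m)}$. Hence the field $v$ of the algorithm satisfies
\[
\int_0^\infty N(v_t-u_t)\,\dd t\le m^C\Bigl(\frac{\eps^2}{t_*}+t_*^2\Bigr)+Ce^{-cm}\le m^C\eps^{4/3}.
\]
This is at most $1$, so $\rho^+$ is admissible. Finally, \eqref{eq:stability} gives $\|\log(\pi/\rho^+)\|_*\le m^C\eps^{4/3}\le\eps^{5/4}$.
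\end{proof}

\subsection{Global Convergence}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ and $\bar\eps\le1/16$ as in Theorem~\ref{thm:stage}. Assumption~\ref{ass:local} gives $\|r\|_*\le C$, so we can choose a constant $K_0$ with $\|r\|_*/K_0\le\bar\eps/2$. The stopping rule gives
\[
K\le K_0+1+\frac{\log\log(1/\delta)}{\log(5/4)}\le C+5\log\log(1/\delta).
\]
Every parameter used satisfies $\eps_k\ge\min(\bar\eps,\delta^{5/4})$. The stated batch size thus meets the requirement of Lemma~\ref{lem:sampling} at every stage, with $\gamma'=\gamma/K$.

We claim that, as long as \eqref{eq:event} has held at all earlier stages, $\rho_{k-1}$ is admissible and $\|\log(\pi_{s_k}/\rho_{k-1})\|_*\le\eps_k$. This holds for $k=1$, since $\rho_0=\pi_0$. If it holds for $k$ and \eqref{eq:event} occurs, Theorem~\ref{thm:stage} gives an admissible $\rho_k$ with $\|\log(\pi_{s_k}/\rho_k)\|_*\le\eps_k^{5/4}$. For $k<K_0$, advancing the temperature adds at most $\bar\eps/2$, and $\bar\eps^{5/4}+\bar\eps/2\le\bar\eps=\eps_{k+1}$. For $k\ge K_0$, the target is unchanged and $\eps_k^{5/4}=\eps_{k+1}$. This proves the claim. In the homogeneous case, each learned field is equivariant, so each $\rho_k$ is also invariant.

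Apply Lemma~\ref{lem:sampling} conditionally at each stage. With probability at least $1-\gamma$, all stages succeed, and $h=\log(\pi_1/\rho_K)$ satisfies $\|h\|_*\le\eps_K^{5/4}\le\bar\eps^{1/4}\delta$. Both $\rho_K$ and $\pi_1$ are admissible. By \eqref{eq:concentration}, each of
\[
\KL{\rho_K}{\pi_1}=\log\E_{\rho_K}e^{h-\E_{\rho_K}h},\qquad \KL{\pi_1}{\rho_K}=\log\E_{\pi_1}e^{-h+\E_{\pi_1}h}
\]
is at most $Cd\|h\|_*^2$. Since $h$ vanishes somewhere, also $\|h\|_\infty\le Cd\|h\|_*$. These last constants do not depend on $\bar\eps$, so a small enough $\bar\eps$ gives the three stated bounds.
\end{proof}

\begin{remark}
The reward values enter the proof only through Lemma~\ref{lem:sampling}. That lemma is unchanged if every $H^\ell$ carries independent centered noise of sub-Gaussian norm $O(\sqrt d)$. Theorem~\ref{thm:main} therefore tolerates reward noise as large as the natural fluctuation of an extensive reward.
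\end{remark}

\section{Lower Bounds for Existing Updates}

This section identifies which ingredients of the method are responsible for its speed. The examples have independent spins on the circle and $\mu=1$, so both assumptions hold. In Sections~\ref{sec:weights} and~\ref{sec:updates}, the target is $\pi\propto e^r$ with
\begin{equation}\label{eq:example}
r(x)=\tau\sum_{a\in\Lambda}\cos x_a,
\end{equation}
where $\tau>0$ is a small absolute constant. This problem is homogeneous.

\subsection{Reweighting}\label{sec:weights}

No choice of normalized nonnegative weights can raise the mean reward of a batch above its maximum. The next proposition turns this fact into a stage bound. Its mechanism is the classical limit on the speed of selection; see \cite[Chapter 19]{mackay}.

\begin{proposition}\label{prop:reweight}
Consider a procedure that starts at $\nu_0=\mu$, draws $n$ samples from $\nu_k$, and then chooses $\nu_{k+1}$. Suppose that $r$ is sub-Gaussian with variance proxy $\sigma^2d$ under every $\nu_k$. Suppose also that $\E_{\nu_{k+1}}r$ exceeds the largest reward observed so far by at most $\sigma\sqrt d$. If $\KL{\nu_K}{\pi}\le cd$ with probability at least $1/2$, then
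\[
K\ge\frac c\sigma\sqrt{\frac d{\log(n+1)}}.
\]
\end{proposition}

\begin{proof}
Let $Z_k$ be the positive part of the largest reward in batch $k$ minus $\E_{\nu_k}r$. The sub-Gaussian maximal inequality gives $\E Z_k\le\sigma\sqrt{2d\log(n+1)}$. By induction,
\[
\E_{\nu_K}r-\E_\mu r\le\sum_{k<K}\bigl(Z_k+\sigma\sqrt d\bigr).
\]
The right side is nonnegative and has mean at most $3K\sigma\sqrt{d\log(n+1)}$. On the other hand, $\E_\pi r-\E_\mu r=c_1d$ for a constant $c_1>0$. Hoeffding's lemma under $\pi$ and the variational formula for KL give $|\E_{\nu_K}r-\E_\pi r|\le\tau\sqrt{2d\,\KL{\nu_K}{\pi}}$. For small $c$, the left side is therefore at least $c_1d/2$ with probability at least $1/2$. Markov's inequality finishes the proof.
\end{proof}

For example, the hypotheses hold for weighted maximum likelihood in any product exponential family that contains the statistics $\cos x_a$. The nonnegative weights may be chosen adaptively, and old samples may be replayed. Such a method needs $\Omega(\sqrt d)$ reward evaluations on \eqref{eq:example} at a small fixed per-site accuracy, whereas Algorithm~\ref{alg:main} needs $O(1)$.

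\subsection{Unregularized, Damped, and Full Steps}\label{sec:updates}

We next give the update \eqref{eq:population} infinitely many samples, so that the only error is the one caused by a finite step.

\begin{theorem}\label{thm:lower}
Apply \eqref{eq:population} to problem \eqref{eq:example} for $K\ge1$ stages, starting from $\rho_0=\mu$.
\begin{enumerate}[label=(\roman*)]
\item If $f=\eta_kr$ at stage $k$, with arbitrary $\eta_k>0$, then $\KL{\rho_K}{\pi}\ge cd/K^2$.
\item If $f=\eta\log(\pi/\rho_k)$, with $\eta\in(0,1)$, then $\KL{\rho_K}{\pi}\ge cd(1-\eta)^{3K}$.
\item If $f=\log(\pi/\rho_k)$, then $\KL{\rho_K}{\pi}\ge d\exp(-C3^K)$.
\end{enumerate}
\end{theorem}

For a product density and an additive observable, \eqref{eq:population} acts on each site separately. Since KL is additive, we may take $d=1$. Let $x^+$ and $x^-$ be the two fixed points of $x\mapsto-x$, where $\cos x^\pm=\pm1$. The identity in the next lemma is the terminal-density formula of \cite[Section 5.2]{nm}, transferred to the circle.

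\begin{lemma}\label{lem:circle}
Let $\log\rho$ and $f$ be even and Lipschitz. The update \eqref{eq:population} produces $\rho\exp(f-\E_\rho f-\Diss)$, where $\Diss\ge0$ is even and Lipschitz, and $\Diss(x^\pm)=0$. If $\Lip(\log\rho)\le1$ and $\Lip f\le1$, then $\Lip\Diss\le C_0(\Lip f)^2$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Write $u=u^\rho$ and $V=V^\rho[f]$, and normalize $f(x^+)=0$. For Lipschitz $F$ on the circle,
\[
\|(P_tF)'\|_\infty\le Ce^{-t}\Lip F,\qquad \|(P_tF)''\|_\infty\le C(1+t^{-1/2})e^{-t}\Lip F.
\]
Apply this to $\rho$ and $\rho f$. Since $P_t\rho$ is bounded below, $\log P_t\rho$ and $V_t$ obey the same bounds, with $\Lip F$ replaced by $1$ and by $\Lip f$, respectively. The flow $Y_t$ of the field $u+V'$ is therefore uniformly Lipschitz. The constants here depend only on upper bounds for $\Lip(\log\rho)$ and $\Lip f$. It follows that
\[
\Diss:=\int_0^\infty V_t'(Y_t)^2\,\dd t\qquad\text{satisfies}\qquad \Lip\Diss\le C\int_0^\infty\|V_t'\|_\infty\|V_t''\|_\infty\,\dd t\le C(\Lip f)^2.
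\]
Both $u$ and $V'$ are odd. Hence $\Diss$ is even, the points $x^\pm$ are stationary, and $\Diss(x^\pm)=0$.

Finally, $\partial_tV=V''+2uV'$ gives $(V''+uV')(Y_t)=\frac{\dd}{\dd t}V_t(Y_t)+V_t'(Y_t)^2$. Insert this into \eqref{eq:residual} with $\nu=\rho$, and use $V_0=f$ and $V_\infty=\E_\rho f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\tau$ with $8\tau+64C_0\tau^2\le1$ and $C_0\tau\le1$. The normalizing constant of $\pi$ lies in $[1,e^{\tau^2/2}]$. If $\Lip(\log\rho)\le1$, then $\rho$ and $\pi$ are bounded above and below. Since KL dominates squared Hellinger distance,
\begin{equation}\label{eq:L2}
\KL{\rho}{\pi}\ge c\,\|\log(\rho/\pi)\|_{L^2}^2.
\end{equation}

For (i), put $\theta_k=\tau\eta_k$, $\Theta=\sum_k\theta_k$ and $b_k=\E_{\rho_k}\cos x$. Lemma~\ref{lem:circle} gives
\[
\rho_{k+1}=\rho_k\exp\bigl(\theta_k(\cos x-b_k)-\Diss_k\bigr).
\]
Thus $0\le\KL{\rho_{k+1}}{\rho_k}\le\theta_k(b_{k+1}-b_k)$, so $b_k\ge b_0=0$. Consequently, $\rho_{k+1}\le\rho_ke^{\theta_k\cos x}$ and $\rho_K\le e^{\Theta\cos x}$. If $\Theta\ge8\tau$, then $\rho_K\le e^{-4\tau}$ and $\pi\ge e^{-2\tau}$ on $\{\cos x\le-1/2\}$. If $\Theta\le\tau/8$, then $\rho_K\le e^{\tau/8}$ and $\pi\ge e^{\tau/4}$ on $\{\cos x\ge1/2\}$. In either case, Pinsker's inequality gives $\KL{\rho_K}{\pi}\ge c$.

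Now let $\tau/8\le\Theta\le8\tau$. Induction gives $\Lip(\log\rho_k)\le\Theta+C_0\Theta^2\le1$ and $\Lip\Diss_k\le C_0\theta_k^2$. On $\{\cos x\le-1/2\}$ we have $\rho_{k+1}\le e^{-\theta_k/2}\rho_k$. Hence Pinsker's inequality gives $\E_{\rho_k}\Diss_k=\KL{\rho_k}{\rho_{k+1}}\ge c\theta_k^2$. Put $q=\sum_k\theta_k^2\ge\Theta^2/K$. Since $\Diss_k\ge0$ and $\rho_k\le C$, the function $S=q^{-1}\sum_k\Diss_k$ satisfies
\[
\Lip S\le C_0,\qquad S(x^\pm)=0,\qquad \int S\ge c.
\]
The functions with these properties form a compact subset of $L^2$. This set is disjoint from $\operatorname{span}\{1,\cos\}$, because the only element of that span vanishing at both $x^\pm$ is zero. Its distance from the span is therefore a positive constant. Since $\log(\rho_K/\pi)+qS$ belongs to the span, \eqref{eq:L2} gives $\KL{\rho_K}{\pi}\ge cq^2\ge c/K^2$.

For (ii) and (iii), let $\eta\in(0,1]$, $h_k=\log(\pi/\rho_k)$ and $\kappa_k=\KL{\rho_k}{\pi}$. Lemma~\ref{lem:circle} gives
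\[
h_{k+1}=(1-\eta)h_k-\eta\kappa_k+\Diss_k.
\]
Since $(1-\eta)\tau+C_0\eta^2\tau^2\le\tau$, induction gives $\Lip h_k\le\tau$ and $\Lip(\log\rho_k)\le2\tau\le1$. The function $h_k$ vanishes somewhere and is $1$-Lipschitz, so $\|h_k\|_{L^2}^2\ge c\|h_k\|_\infty^3$. By \eqref{eq:L2}, $\kappa_k\ge c\|h_k\|_\infty^3$. Evaluating the recursion at $x^\pm$ gives $h_K(x^+)-h_K(x^-)=2\tau(1-\eta)^K$, which proves (ii). For $\eta=1$, it gives $h_{k+1}(x^+)=-\kappa_k$. Hence $\kappa_{k+1}\ge c\kappa_k^3$, which proves (iii).
\end{proof}

\subsection{Reward Evaluations}

Without symmetry, the factor $d$ in the batch size cannot be removed by any algorithm.

\begin{proposition}\label{prop:queries}
For $\theta\in[-1,1]^\Lambda$, let $r_\theta=\sum_a\theta_a\cos x_a$ and $\pi_\theta\propto e^{r_\theta}$. Suppose a randomized algorithm evaluates $r_\theta$ at no more than $d/2$ adaptively chosen points and outputs $\hat\rho$. For some $\theta$, we have $\KL{\hat\rho}{\pi_\theta}\ge cd$ with probability at least $2/3$.
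\end{proposition}

\begin{proof}
Let $\psi(\theta_a)=\E_{\pi_\theta}\cos x_a$, so that $\psi'\ge c$ on $[-1,1]$. Choose $\hat\theta_a\in[-1,1]$ with $\psi(\hat\theta_a)$ nearest to $\E_{\hat\rho}\cos x_a$. Superadditivity of KL relative to a product measure and Pinsker's inequality give $|\hat\theta-\theta|^2\le C\,\KL{\hat\rho}{\pi_\theta}$.

First let $\theta$ be standard Gaussian, extending the algorithm arbitrarily to all answers. Each evaluation reveals one linear functional of $\theta$. Given the transcript and the internal randomness, $\theta$ is standard Gaussian on an affine subspace of dimension at least $d/2$. For $z\in(0,1)$,
\[
\mathbb P\bigl(|\hat\theta-\theta|^2\le z^2d\bigr)\le e^d\,\E e^{-|\hat\theta-\theta|^2/z^2}\le e^d(1+2/z^2)^{-d/4}\le(e\sqrt z)^d.
\]
The uniform density on the cube is at most $C^d$ times the Gaussian density. Under the uniform prior, this probability is therefore at most $(Ce\sqrt z)^d\le1/3$ for a small constant $z$.
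\end{proof}

\section{Conclusion}

We showed that Newton Matching can cross an extensive KL distance in a doubly logarithmic number of stages, using finite batches, finite receptive fields and scalar rewards. Signed weights remove the $\sqrt d$ cost of reweighting, and the density-ratio correction turns the $1/\delta$ cost of unregularized updates into $\log\log(1/\delta)$.

The result has several limits. The spins are compact, and we do not treat unbounded Euclidean spins. The sampling and likelihood equations are solved exactly. The batch size is quasi-polynomial in $1/\delta$, and hence in $d$ when bounded total error is required. Spatial mixing also makes local Markov chains fast, so the separations compare training updates with one another and do not assert an advantage over Markov chain Monte Carlo. Polynomial dependence on $1/\delta$, and temperature paths that cross a phase transition, remain open.

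\appendix
\section{Verification of Spatial Mixing}\label{app:mixing}

Both arguments below are classical. We include them to show that their constants do not depend on $\lambda$. In each, we condition on the spins outside $B(a,m)$. This leaves two measures with the same interaction, the same external fields and different boundary values.

\paragraph{Dobrushin's regime.}
For sites $b\ne b'$, let $\omega_{bb'}$ be the largest oscillation in $x_b$ of the change in $\log\pi_s$ caused by changing $x_{b'}$. Two probability measures whose log density ratio has oscillation $\omega$ are within $\tanh(\omega/4)$ in total variation. Thus the influence of $b'$ on the conditional law at $b$ is at most $\tanh(\omega_{bb'}/4)$, whatever $\lambda_b$ is. Suppose
\[
\vartheta:=\sup_s\max_b\sum_{b'\ne b}\tanh(\omega_{bb'}/4)<1.
\]
Influences vanish beyond distance two. Dobrushin's comparison theorem \cite{dobrushin} then bounds the total variation at $a$ by $\vartheta^{\lfloor m/2\rfloor}/(1-\vartheta)$. For the XY model, $r=\beta\sum_{b\sim b'}\cos(x_b-x_{b'})$ and $\omega_{bb'}\le4\beta$ on edges, so $2D\tanh\beta<1$ suffices. For a lattice gauge theory, the sites are the links and each $\omega_{bb'}$ is at most a constant times the inverse coupling.

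\paragraph{Chains and strips.}
Suppose that the shells $B(a,l)\setminus B(a,l-2)$ have bounded size. Given the spins outside $B(a,l)$, the law of the shell has density at least $c$ relative to the product of its factors $\lambda_b$. Here $c$ also depends on the bound on the shell size. Couple successive shells from the outside inward. Each attempt makes the two shells identical with probability at least $c$. After a success, the conditional laws of the interiors coincide. The total variation at $a$ is therefore at most $(1-c)^{\lfloor m/2\rfloor}$, for every interaction strength.

\end{document}
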